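\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{MPIR scheme}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\Rlo}{\underline{R}}

\begin{document}

\title{A Short Proof of the Capacity Bounds\\for Private Inner Product Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private inner product retrieval, $K$ independent uniform files in $\F^L$ are replicated on $N$ non-colluding servers, and a user downloads $P$ of their inner products without disclosing which ones. Mousavi, Maddah-Ali and Mirmohseni bounded the capacity by the Banawan--Ulukus rates for multi-message retrieval, up to an error exponentially small in $L$. We give a short proof, with error $O(q^{-L})$ when the other parameters are fixed. One collision estimate replaces their Markov chain analysis, and one chain-rule recursion replaces their two-case induction.

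The converse holds for all parameters. Achievability uses the Banawan--Ulukus scheme, as in the original proof. It reaches the stated rate if $q$ is a power of that scheme's alphabet size, or for any $q$ if a request may be applied to a long batch of databases. Two examples show that some such condition is necessary, and that the achievability bound needs an error term, which the original statement omits.
\end{abstract}

\section{Introduction}

A user who downloads data from outside servers may reveal its intentions through the choice of data. Private information retrieval (PIR) asks how much extra download is needed to hide this choice.

Sun and Jafar \cite{SJ} found the capacity for retrieving one of several independent messages from replicated, non-colluding servers. Banawan and Ulukus \cite{BU} gave upper and lower bounds for multi-message PIR (MPIR). Chen, Wang and Jafar \cite{CWJ} extended the single-message converse to dependent messages, and Obead et al.\ \cite{OLRK} applied that extension to nonlinear functions of the files. Mousavi, Maddah-Ali and Mirmohseni \cite{MMM} introduced the retrieval of several inner products. Their main theorem carries the MPIR bounds over to this problem, with an error that decays exponentially in the file length. We know of no other proof of it in the literature.

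In this paper, we derive that theorem from two short lemmas, both proved from first principles. The first shows that the inner products have almost full entropy. The second turns entropy into download cost. It is the recursion of \cite{SJ} and \cite[Theorem~1]{CWJ}, taken $P$ messages at a time, and we claim no novelty for it. The only retrieval result we import is the scheme of \cite{BU}, which \cite{MMM} imports for the same purpose. The printed statement in \cite{MMM} needs corrections, which we list after Theorem~\ref{main}.

Section~\ref{sec:back} explains where the savings come from. Sections~\ref{sec:prob} and~\ref{sec:pre} give the model and the MPIR scheme. The results are in Section~\ref{sec:main} and the proof is in Section~\ref{sec:proof}. The appendix, which the proof does not use, contains the two counterexamples to the printed statement.

\section{Background and Motivation}
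\label{sec:back}

The motivation in \cite{MMM} is that support vector machines, linear regression and principal component analysis work mainly with the Gram matrix of the samples. The entries of this matrix are dependent, so the MPIR converse does not apply to them directly. We treat this obstacle differently in two places.

1. \emph{Near-uniformity}: In \cite{MMM}, the Gram matrix is viewed as a Markov chain indexed by the file length. Five lemmas set up the chain, prove irreducibility using sums of two squares, identify the stationary law, expand in eigenvectors, and pass to entropy. Only the entropy is used afterwards. To bound it, it is enough to bound the probability that two independent databases have the same Gram matrix. If we write the databases as $W$ and $W+Z$, the term quadratic in $W$ cancels and a linear equation remains.

The ingredients of this step are classical. Collision probabilities are used in the same way in the leftover hash lemma \cite{ILL}, and the substitution is Weyl's differencing trick. Jia and Jafar \cite{JJ} condition on full rank to compute entropies of products of independent matrices. For odd $q$, exact counts of matrices with a given Gram matrix go back to Carlitz \cite{Car}; we do not need them.

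2. \emph{The converse}: The argument of \cite{MMM} follows \cite{BU}. It symmetrizes the scheme, separates two ranges of $P$, and runs an induction over an auxiliary retrieval problem, with error terms throughout. The recursion of \cite{CWJ} holds for any joint law. It needs none of these steps, and near-uniformity enters once, at the end.

\section{Problem Statement}
\label{sec:prob}

Logarithms and entropies are to base $q$, and $[s:t]=\{s,\ldots,t\}$. A database is a uniformly random matrix $W\in\F^{L\times K}$, whose columns $W_1,\ldots,W_K$ are the files. Put $T=K(K+1)/2$, and list the inner products $\langle W_i,W_j\rangle$, $i\le j$, in any order as
\[
X=(X_1,\ldots,X_T).
\]
Thus $X$ carries the same information as $W^\top W$. A request is a set $\cP\subseteq[1:T]$ of a publicly known size $P\ge1$.

PIR schemes cut messages into packets, whereas an inner product is a single field element. We therefore allow the request to be applied to a batch $\bW$ of $B$ independent databases, as in \cite{CWJ,OLRK}. \emph{The case $B=1$ is exactly the model of \cite{MMM}.} Let $\bX_t\in\F^B$ collect the $B$ values of $X_t$.

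Each of $N$ servers stores $\bW$. The user draws queries $Q^{[\cP]}_{1:N}$ independently of $\bW$, and server $n$ returns a function $A_n^{[\cP]}$ of $(Q_n^{[\cP]},\bW)$. A scheme has to meet two conditions.

{\bf (i) Correctness Condition:} For every request $\cP$,
\[
H(\bX_\cP\mid A^{[\cP]}_{1:N},Q^{[\cP]}_{1:N})=0.
\]

{\bf (ii) Privacy Condition:} For every $n$, the law of $(Q_n^{[\cP]},A_n^{[\cP]},\bW)$ does not depend on $\cP$.

The download cost per database is $D=\frac1B\sum_{n}H(A_n^{[\cP]})$. By privacy, it is the same for all requests. Let $D_B$ be its infimum over all schemes with batch size $B$. The capacities are given by
\begin{equation}\label{cap}
h=\min_{|\cP|=P}H(X_\cP),\qquad C_B=\frac{h}{D_B},\qquad C=\sup_{B\ge1}C_B .
\end{equation}

\section{Preliminary}
\label{sec:pre}

We write $\Rup$ and $\Rlo$ for the upper and lower MPIR rates of \cite{BU} with $T$ messages, $P$ requested messages and $N$ servers. In both ranges of $P$ considered there, the upper rate is given by
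\begin{equation}\label{Rup}
\frac1{\Rup}
=\sum_{i=0}^{\lfloor T/P\rfloor-1}\frac1{N^{i}}+\frac{T/P-\lfloor T/P\rfloor}{N^{\lfloor T/P\rfloor}}
=\frac1P\sum_{t=1}^{T}N^{-\lfloor (t-1)/P\rfloor}.
\end{equation}
If $T\le2P$ or $N=1$, then $\Rlo=\Rup$. Otherwise
\begin{equation}\label{Rlo}
\Rlo=\frac{\sum_{i=1}^P\beta_i r_i^{T-P}\left[(1+1/r_i)^T-(1+1/r_i)^{T-P}\right]}
{\sum_{i=1}^P\beta_i r_i^{T-P}\left[(1+1/r_i)^T-1\right]}.
\end{equation}
Here $r_1,\ldots,r_P$ are the solutions of $(1+1/r)^P=N$. The $\beta_i$ satisfy $\sum_i\beta_ir_i^{-P}=(N-1)^{T-P}$ and $\sum_i\beta_ir_i^{-k}=0$ for $1\le k<P$. If $P$ divides $T$, the brackets in \eqref{Rlo} do not depend on $i$, and again $\Rlo=\Rup$.

We use only the achievability part of \cite[Theorems~1 and~2]{BU}, in the following form. (For $N=1$, the user downloads everything.)

\begin{fact}
There are a prime power $a=a(T,P,N)$ and a scheme for retrieving any $P$ of $T$ messages, each from an alphabet of size $a$, with these properties. The queries are independent of the messages, and the law of each server's query does not depend on the request. Decoding is correct for all values of the messages. Server $n$ applies a fixed function to its query and the messages, with values in a fixed set $\mathcal A_n$, and
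\[
\sum_{n=1}^N\log|\mathcal A_n|=\frac{P}{\Rlo}\,\log a .
\]
\end{fact}

\section{Main Results}
\label{sec:main}

\begin{theorem}\label{main}
Let $\varepsilon=\log(1+q^{T+K-L})$. For every prime power $q$ and all $K,N,P,L,B$,
\begin{equation}\label{exact}
\frac{P}{\Rup}-\varepsilon<D_B\le\frac{P}{\Rlo}\cdot\frac{\lceil B/\log a\rceil}{B/\log a}.
\end{equation}
For fixed $q,K,N,P$, the capacity satisfies
\begin{equation}\label{asym}
\frac1{\Rup}-O(q^{-L})<\frac1C\le\frac1{\Rlo}+O(q^{-L}).
\end{equation}
For the single-database capacity $C_1$, the left inequality of \eqref{asym} holds for every $q$, and the right one holds if $q$ is a power of $a$. For other $q$, the right one holds with $1/\Rlo$ multiplied by $1+\log_q a$, a factor that tends to $1$ as $q\to\infty$.
\end{theorem}

The cases where $\Rlo=\Rup$ give the two corollaries of \cite{MMM}. Both also hold for $C_1$ when $q$ is a power of $a$.

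\begin{corollary}
If $T\le 2P$, then $\displaystyle\lim_{L\to\infty}\frac1C=1+\frac{T-P}{PN}$.
\end{corollary}

\begin{corollary}
If $P$ divides $T$, then $\displaystyle\lim_{L\to\infty}\frac1C=1+\frac1N+\cdots+\frac1{N^{T/P-1}}$.
\end{corollary}

Theorem~1 of \cite{MMM} has error $O(\lambda_2^{L-1})$ for some constant with $|\lambda_2|<1$, and \eqref{asym} supplies the value $1/q$. Nothing is lost if $|\lambda_2|$ is taken to be the second largest eigenvalue modulus of their chain, which adds $ww^\top$ to the Gram matrix $G$ for a uniform $w\in\F^K$. Indeed, for $K\ge2$ and a nontrivial additive character $\psi$, the function $\psi(G_{12})$ is an eigenfunction with eigenvalue $\mathbb E\,\psi(w_1w_2)=1/q$. Hence $|\lambda_2|\ge1/q$. For $K=1$, the capacity is exactly $1$.

Our statement corrects the printed one in three ways.
\begin{enumerate}
\item In \cite{MMM}, the symbols $\Rup$ and $\Rlo$ are interchanged in the theorem, and the quotient \eqref{Rlo} is labelled $1/\Rlo$. We follow \cite{BU} and the bounds that the proof in \cite{MMM} derives.
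\item The printed upper bound on $1/C$ has no error term. Running the MPIR scheme gives such a bound for the download per requested \emph{symbol}, and \eqref{exact} retains it. The capacity, however, has the entropy $h$ in its numerator, and then the bound without an error term is false (Example~\ref{ex1}).
\item The text after the theorem in \cite{MMM} assumes a sufficiently large $q$ for achievability. Theorem~\ref{main} makes this condition precise, and removes it when batches are allowed. For $B=1$, some condition on $q$ is necessary (Example~\ref{ex2}).
\end{enumerate}

\section{Proof}
\label{sec:proof}

We first show that the inner products have almost full entropy.

\begin{lemma}\label{ent}
$H(X)>T-\varepsilon$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $\F^{L\times K}$ and independent of $W$, so that $W+Z$ is an independent copy of $W$. Let $p$ be the probability mass function of $X$. Jensen's inequality gives $H(X)\ge-\log\sum_xp(x)^2$. With $U=Z^\top W$,
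\[
\sum_xp(x)^2=\Pr\{(W+Z)^\top(W+Z)=W^\top W\}=\Pr\{U+U^\top+Z^\top Z=0\}.
\]
Each nonzero $c\in\F^K$ has $\Pr\{Zc=0\}=q^{-L}$, so $\Pr\{\operatorname{rank}Z<K\}<q^{K-L}$. Given any $Z$ of rank $K$, the matrix $U$ is uniform on $\F^{K\times K}$. So, if $V$ is a uniform $K\times K$ matrix independent of $Z$,
\[
\sum_xp(x)^2<q^{K-L}+\Pr\{V+V^\top+Z^\top Z=0\}.
\]

The matrix $V+V^\top+Z^\top Z$ is uniform among symmetric matrices. Its diagonal entries $2V_{ii}+\sum_\ell Z_{\ell i}^2$ are independent, and each is uniform. For odd $q$ this is due to the first term. For even $q$ the entry equals $(\sum_\ell Z_{\ell i})^2$, and squaring permutes $\F$. Given the diagonal, the entries above it are independent and uniform, because each has its own summand $V_{ij}$. The last probability is therefore $q^{-T}$, and
\[
H(X)>-\log(q^{K-L}+q^{-T})=T-\varepsilon.\qedhere
\]
\end{proof}

Next we bound the download cost by the recursion of \cite{SJ,CWJ}.

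\begin{lemma}\label{rec}
Every scheme, with any batch size, satisfies
\[
D\ge\sum_{t=1}^TN^{-\lfloor(t-1)/P\rfloor}\,H(X_t\mid X_{1:t-1}).
\]
\end{lemma}

\begin{proof}
For $0\le s\le T$, put
\[
F_s=\sum_{n=1}^NH(A_n^{[\cP]}\mid Q_n^{[\cP]},\bX_{1:s}).
\]
By privacy, $F_s$ does not depend on $\cP$. No term changes if we condition on all $N$ queries, since they are independent of $\bW$ and $A_n^{[\cP]}$ is a function of $(Q_n^{[\cP]},\bW)$.

Given $s<T$, let $s'=\min(s+P,T)$ and choose a request containing $[s+1:s']$. Write $Q$ and $A$ for its tuples of queries and answers. Then
\begin{align*}
F_s&\ge H(A\mid Q,\bX_{1:s})\\
&=H(\bX_{s+1:s'}\mid Q,\bX_{1:s})+H(A\mid Q,\bX_{1:s'})\\
&\ge B\,H(X_{s+1:s'}\mid X_{1:s})+F_{s'}/N .
\end{align*}
The first line is subadditivity, and the second is the chain rule with correctness. The third holds because $Q$ and the $B$ databases are independent, and because a joint entropy is at least the average of its $N$ marginal entropies. Start from $BD\ge F_0$, apply this inequality for $s=0,P,2P,\ldots$, and finish with $F_T\ge0$. Expanding each block by the chain rule gives the claim.
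\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\emph{Achievability:} The servers encode each $\bX_t$, by a fixed injection, as $m=\lceil B/\log a\rceil$ letters from an alphabet of size $a$. Run the MPIR scheme independently on each of the $m$ positions. The result is correct, since that scheme decodes all message values. It is private, since each server's queries are independent of $\bW$, have a law that does not depend on $\cP$, and are answered by a fixed function. Its cost satisfies $BD\le m(P/\Rlo)\log a$, which is the upper bound in \eqref{exact}.

\emph{Converse:} The numbers $1-H(X_t\mid X_{1:t-1})$ are nonnegative and add up to $T-H(X)$. The weights in Lemma~\ref{rec} are at most $1$ and, by \eqref{Rup}, add up to $P/\Rup$. With Lemma~\ref{ent}, this gives
\[
D_B\ge\frac P{\Rup}-\bigl(T-H(X)\bigr)>\frac P{\Rup}-\varepsilon .
\]

It remains to divide by $h$. We have $P\ge h\ge H(X)-(T-P)>P-\varepsilon$, and $h>0$ because no inner product is constant. Since $\varepsilon=O(q^{-L})$, it follows that $1\le P/h\le1+O(q^{-L})$. The rounding factor in \eqref{exact} tends to $1$ as $B\to\infty$, so \eqref{cap} gives \eqref{asym}. For $B=1$, that factor is at most $1+\log a$, and it equals $1$ if $q$ is a power of $a$. This proves the claims about $C_1$. \hfill$\square$

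\appendix[Why the Statement Must Be Corrected]

In both examples, $q$ is even, $K=2$ and $P=1$. Then $1/\Rlo=1/\Rup=S$, where $S=1+N^{-1}+N^{-2}$, so the placement of the bars plays no role. With $\mathbf 1$ the all-ones vector, the inner products are
\[
X_1=\langle\mathbf 1,W_1\rangle^2,\qquad X_2=\langle\mathbf 1,W_2\rangle^2,\qquad X_3=\langle W_1,W_2\rangle .
\]
The first two are independent and uniform.

\begin{example}\label{ex1}
\emph{If $N\ge q$, then $1/C_1\ge1/C>S$ for all large even $L$.}

Let $\mu_x$ be the mixture of the point mass at $0$, with weight $x$, and the uniform law on $\F$. Write its entropy as $1-g(x)$. Taylor expansion gives $g(x)\sim(q-1)x^2/(2\ln q)$ as $x\to0$. Put $\eta=q^{-L}$. Then $X_3$ has law $\mu_\eta$, so $h=1-g(\eta)$.

Given any $W_1$ that is not a multiple of $\mathbf 1$, the pair $(X_2,X_3)$ is uniform. If $W_1=c\mathbf 1$, then $X_1=0$ and $X_3=c\langle\mathbf 1,W_2\rangle$. Hence, given $(X_1,X_2)$, the law of $X_3$ is uniform unless $X_1=X_2=0$, when it is $\mu_{q^2\eta}$. Lemma~\ref{rec} now gives
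\[
\frac1C\ge\frac{S-N^{-2}q^{-2}g(q^2\eta)}{1-g(\eta)}
=\frac{S-\bigl(q^2/N^2+o(1)\bigr)g(\eta)}{1-g(\eta)} .
\]
This exceeds $S$ for large $L$, because $q^2/N^2\le1<S$.
\end{example}

\begin{example}\label{ex2}
\emph{If $q=2$, then $1/C_1\ge1.05$ for all $N$ and $L$.} Since $S<1.05$ for $N\ge25$, the right inequality of \eqref{asym} then fails for $C_1$.

As $h\le1$, it suffices to rule out a scheme with $B=1$ and $D\le1.05$. Let the request be $X_i$, where $i\in\{1,2\}$, with query and answer tuples $Q$ and $A$. By correctness, $H(A\mid Q,X_i)=H(A\mid Q)-1\le0.05$. Let $\alpha(Q,x)$ be a most likely value of $A$ given $Q$ and $X_i=x$. Any law has entropy at least $-\log_2p_{\max}\ge1-p_{\max}$, where $p_{\max}$ is its largest probability. Therefore $\Pr\{A\ne\alpha(Q,X_i)\}\le0.05$.

By correctness, $\alpha(Q,0)$ and $\alpha(Q,1)$ differ at some server $n(Q)$. So $X_i$ can be guessed from $(Q,A_{n(Q)})$ with error probability at most $0.05$, and Fano's inequality gives
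\[
0.7<I(X_i;A_{n(Q)}\mid Q)\le\sum_nI(X_i;A_n\mid Q)=\sum_nI(X_i;A_n\mid Q_n).
\]
By privacy, the last sum is the same for every request. Since $X_1$, $X_2$ and $Q_n$ are independent,
\[
D\ge\sum_nI(X_1,X_2;A_n\mid Q_n)\ge\sum_{i=1}^2\sum_nI(X_i;A_n\mid Q_n)>1.4,
\]
a contradiction.
\end{example}

\end{document}
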